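\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}
\usepackage{algorithmic,algorithm}

\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\zt}{\widetilde{\bm{z}}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Li}{\mathcal{L}_i}
\newcommand{\gh}{\widehat{\nabla P}}
\newcommand{\ob}{\overline{\omega}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Minimax Tracking in Dynamic Federated Learning via Nested Agent Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that contacts $L$ out of $K$ agents per round must follow the minimizer of their aggregate risk while this minimizer performs a random walk. The known bound on the steady-state error has three terms, due to data variability, to drift, and to the size of the disagreement among agents. We replace the last term by one that depends only on how fast the disagreement changes. The algorithm that achieves this visits nested random pools of agents at different rates. For every modulus of temporal variation, we also prove a lower bound on all strategies, including those with adaptive agent selection and unlimited computation. The two bounds agree up to absolute constants and an additive term equal to the drift variance times the condition number. When the disagreement varies like a random walk, our error grows as $\log^2(K/L)$, whereas every method that samples agents uniformly incurs at least order $\sqrt{(K/L)/\log(K/L)}$.
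\end{abstract}

\section{Introduction}
\noindent Let $K\ge2$ agents be connected to a server, and let agent $k$ hold the data points $\bm{x}_{k,1,i},\ldots,\bm{x}_{k,N_k,i}$ at time $i$. The server wishes to follow the model
\begin{equation}\label{eq:problem}
\w_i^o\triangleq\argmin_{w\in\mathbb{R}^M}\frac1K\sum_{k=1}^K P_{k,i}(w),
\end{equation}
which is determined by the local risks
\begin{equation}
P_{k,i}(w)\triangleq\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;\bm{x}_{k,n,i}).
\end{equation}
In round $i$ it may contact $L$ agents, after which it announces an estimate $\w_{i+1}$ of $\w_{i+1}^o$. Hearing once from every agent thus takes at least $T\triangleq K/L$ rounds, and the data change in the meantime.

Rizk, Vlaski and Sayed \cite{rizk} studied this problem for $\nu$-strongly convex risks with $\delta$-Lipschitz gradients, when $\w_i^o$ is a random walk with step variance $\sigma_q^2$. For a variant of federated averaging \cite{mcmahan} with small step-size $\mu$, their main theorem states that
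\begin{equation}\label{eq:old}
\E\|\w_i^o-\w_i\|^2\le O(\gamma^i)+O(\mu)(\sigma_s^2+\epsilon^2)+O(\mu^{-1})\sigma_q^2
\end{equation}
for some $\gamma<1$. Here $\sigma_s^2$ measures the data variability within agents, and $\epsilon^2$ measures the model variability across agents. The term $\epsilon^2$ is paid in full even if the differences among the agents never change.

We improve \eqref{eq:old} in three steps. Theorem~\ref{thm:upper} gives an algorithm, with the same communication per round, for which $\epsilon^2$ is replaced by a quantity $\epsilon_\mu^2$ that measures the temporal variation of these differences. It is at most of the order of $\epsilon^2$ and can be arbitrarily smaller. Theorem~\ref{thm:lower} shows that the new trade-off, optimized over $\mu$, is a lower bound for all strategies up to an absolute constant. Theorem~\ref{thm:uniform} shows that no processing of uniformly sampled agents attains it in general, so the change of algorithm is necessary.

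\begin{table*}[t]
\caption{Guarantees related to the tracking of a federated minimizer.}
\label{tab:ref}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{References}&\textbf{Environment}&\textbf{Agent Participation}&\textbf{Steady-State Cost of Agent Sampling}&\textbf{Tracking Lower Bound}\\\hline
\cite{cutler}&drifting minimizer&single learner&--&--\\\hline
\cite{scaffold,fedvarp}&static&partial, uniform&removed by stored gradients&--\\\hline
\cite{dorn}&drifting gradients&full&--&nearly matching\\\hline
\cite{rizk}&random walk&partial, uniform&size of the disagreement&--\\\hline
\emph{This work}&random walk&partial, nested pools&variation of the disagreement&all participation rules\\\hline
\end{tabular}
\end{table*}

\subsection{Related Works}
Table~\ref{tab:ref} lists the closest results. Bounds of the form \eqref{eq:old} are extended to general mean-square contractive recursions in \cite{vlaski}, and \cite{cutler} gives non-asymptotic tracking guarantees for a single learner under more general drift. In the federated setting, \cite{ganguly} controls dynamic regret through change detection and restarts. The recent work \cite{dorn} assigns a separate data window to each agent and proves a nearly matching lower bound for convex risks. It contacts every agent in every round, so the term $\epsilon^2$ does not arise there. For partial participation with a random-walk minimizer, we know of no earlier improvement on the model variability term in \eqref{eq:old}.

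For static problems, the variance caused by sampling agents can be removed by storing past gradients. This is the idea of SAGA \cite{saga}, which was extended to noisy components in \cite{zheng} and underlies SCAFFOLD \cite{scaffold} and FedVARP \cite{fedvarp}. Each level of our algorithm is a recursion of this kind, and we analyze it with a Lyapunov function of the usual SAGA type.

The hierarchy of levels also has precedents. Linear corrections between levels come from multigrid optimization \cite{nash}, and were applied to hierarchies of sample sets for static problems in \cite{braglia}. We divide the rounds among levels by the allocation rule of multilevel Monte Carlo \cite{giles}. The benefit of revisiting part of a changing population is classical in survey sampling \cite{patterson,nijman}. In the lower bound, we treat adaptive selection as in the average-case theory of Gaussian problems \cite{tww}, and we combine a trace bound with the Cauchy--Schwarz inequality in a way that parallels the singular value bound of \cite{limiklau}. Our contribution is the resulting characterization of the tracking error for general strongly convex risks.

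\section{Algorithm Derivation}
\noindent We write $\avg_{k\in\G}$ for the average over a set $\G$ of agents. When contacted, agent $k$ returns $\gh_{k,i}(w)$, the average of $\nabla Q_k(w;\cdot)$ over one or more uniformly drawn mini-batches, as in \cite[Eq.~(6)]{rizk}. The number and size of the mini-batches may depend on $k$. They are drawn independently across agents and rounds. With a uniformly drawn set $\Li$ of $L$ agents, the basic recursion for \eqref{eq:problem} is
\begin{equation}\label{eq:sgd}
\w_{i+1}=\w_i-\mu\avg_{k\in\Li}\gh_{k,i}(\w_i).
\end{equation}
This step is noisy even at $\w_i=\w_i^o$ and with exact local gradients. The reason is that the \emph{disagreements}
\begin{equation}
\h_{k,i}\triangleq\nabla P_{k,i}(\w_i^o)
\end{equation}
average to zero over all agents, but not over $\Li$. Let $\omega(t)$ bound their root-mean-square change over $t$ rounds, as made precise in Assumption~\ref{as:var}.

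If the server stores the last gradient $\g_k$ received from each agent, it can use the SAGA direction
\begin{equation}\label{eq:saga}
\avg_{k\in\Li}\big[\gh_{k,i}(\w_i)-\g_k\big]+\avg_{1\le k\le K}\g_k .
\end{equation}
The stored gradients are about $T$ rounds old, so the remaining noise is governed by $\omega(T)$. They would be fresher if the server sampled only from a small pool $\G$. The direction would then be biased by $\avg_{k\in\G}\h_{k,i}$.

We estimate this bias from larger pools that are visited less often. For nested pools $\G_0\subseteq\cdots\subseteq\G_J=\{1,\ldots,K\}$,
\begin{equation}\label{eq:tele}
\avg_{k\in\G_j}\h_{k,i}=\sum_{r=j}^{J-1}\Big[\avg_{k\in\G_r}\h_{k,i}-\avg_{k\in\G_{r+1}}\h_{k,i}\Big].
\end{equation}
We give each level $j$ its own iterate $\z_{j,i}$ and its own stored gradients $\g_{j,k,i}$, $k\in\G_j$, and estimate \eqref{eq:tele} by
\begin{equation}\label{eq:corr}
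\bm{c}_{j,i}\triangleq\sum_{r=j}^{J-1}\Big[\avg_{k\in\G_r}\g_{r+1,k,i}-\avg_{k\in\G_{r+1}}\g_{r+1,k,i}\Big].
\end{equation}
Level $j$ then descends along
\begin{equation}\label{eq:dir}
\bm{v}_{j,i}\triangleq\avg_{k\in\Li}\big[\gh_{k,i}(\z_{j,i})-\g_{j,k,i}\big]+\avg_{k\in\G_j}\g_{j,k,i}-\bm{c}_{j,i}.
\end{equation}
Because the iterates are separate, level $r+1$ does not depend on which of its agents belong to $\G_r$. The errors in its stored gradients therefore average out in \eqref{eq:corr}, even when the risks are not quadratic.

It remains to choose the pool sizes $K_j$ and the fraction $p_j$ of rounds spent on level $j$. Define
\begin{equation}\label{eq:scales}
a\triangleq\frac1{\mu\nu},\quad a_j\triangleq\min\{4^ja,T\},\quad\omega_j\triangleq\omega(a_j),
\end{equation}
and
\begin{equation}\label{eq:obar}
\ob\triangleq\sum_{j=0}^\infty2^{-j-1}\omega_j .
\end{equation}
Here $a$ is the time constant of \eqref{eq:sgd}, and $a_j$ is the intended age of the gradients stored at level $j$. Let $J$ be the least $j\ge0$ with $4^ja\ge T$. For $j<J$, with the convention $0/0=0$, set
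\begin{equation}\label{eq:design}
p_j\triangleq\frac{2^{-j-1}\omega_j}{4\,\ob}+\frac1{12}\Big(\frac23\Big)^j,\qquad K_j\triangleq\lceil Lp_ja_j\rceil .
\end{equation}
Finally, set $p_J\triangleq1-\sum_{j<J}p_j$ and $K_J\triangleq K$. The result is Algorithm~\ref{alg:main}. If $a\ge T$, it has a single level and reduces to \eqref{eq:saga}.

\begin{algorithm}[t]
\caption{(Nested-Pool Federated Tracking)}\label{alg:main}
\begin{algorithmic}
\STATE Set $\G_J=\{1,\ldots,K\}$. For $j=J-1,\ldots,0$, draw $\G_j$ uniformly among the subsets of $\G_{j+1}$ of size $K_j$.
\STATE \textbf{initialize} $\z_{j,0}=w_0$ and $\g_{j,k,0}=0$ for all $j$ and $k\in\G_j$.
\FOR{each round $i=0,1,\ldots$}
\STATE Draw one level $j$ with probabilities $p_0,\ldots,p_J$.
\STATE Draw $\Li$ uniformly among the subsets of $\G_j$ of size $L$.
\STATE Each agent $k\in\Li$ returns $\gh_{k,i}(\z_{j,i})$.
\STATE $\z_{j,i+1}=\z_{j,i}-\mu\bm{v}_{j,i}$, using \eqref{eq:corr}--\eqref{eq:dir}.
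\STATE $\g_{j,k,i+1}=\gh_{k,i}(\z_{j,i})$ for $k\in\Li$.
\STATE Keep all other iterates and stored gradients unchanged.
\STATE Announce $\w_{i+1}=\z_{0,i+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Modeling Conditions}
\noindent The first two conditions are those of \cite{rizk}. In the second, we make explicit that the drift cannot be predicted from past data and does not react to the algorithm.

\begin{assumption}\label{as:convex}
Every loss $Q_k(\cdot;x)$ is convex with $\delta$-Lipschitz gradient, and every risk $P_{k,i}$ is $\nu$-strongly convex. We write $\kappa\triangleq\delta/\nu$.\qed
\end{assumption}

\begin{assumption}\label{as:drift}
The data process is independent of the server's random draws and of the mini-batch indices. Moreover, $\E\|\w_0^o\|^2<\infty$ and
\begin{equation}
\w_{i+1}^o=\w_i^o+\bm{q}_{i+1},\qquad\E\|\bm{q}_{i+1}\|^2\le\sigma_q^2,
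\end{equation}
where $\bm{q}_{i+1}$ has zero mean given the data up to time $i$.\qed
\end{assumption}

\noindent The third condition names the two kinds of variability. A \emph{modulus} is a nondecreasing function $\omega:[1,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing. A modulus is continuous, and it is either positive or identically zero.

\begin{assumption}\label{as:var}
The vectors $\h_{k,i}$ are square-integrable, and there is a modulus $\omega$ such that, for all $i\ne i'$,
\begin{equation}\label{eq:modulus}
\frac1K\sum_{k=1}^K\E\|\h_{k,i}-\h_{k,i'}\|^2\le\omega(|i-i'|)^2 .
\end{equation}
The gradient noise at the minimizer, $\bm{s}_{k,i}\triangleq\gh_{k,i}(\w_i^o)-\h_{k,i}$, satisfies, for all $i$,
\begin{equation}\label{eq:noise}
\frac1{KL}\sum_{k=1}^K\E\|\bm{s}_{k,i}\|^2\le\sigma_s^2 .
\end{equation}
\qed
\end{assumption}

\noindent Up to a factor of three, $\sigma_s^2$ is the data variability of \cite{rizk}. Condition \eqref{eq:modulus} is no stronger than what is assumed there. That work bounds the mean-square distance from the local minimizers to $\w_i^o$, which makes $\zeta^2\triangleq\sup_i\frac1K\sum_k\E\|\h_{k,i}\|^2$ finite. Then \eqref{eq:modulus} holds with $\omega\equiv2\zeta$, and any other valid modulus may be replaced by $\min\{\omega,2\zeta\}$.

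With $\tau_\epsilon\triangleq(K-L)/(K-1)$, the model variability\footnote{In \cite{rizk} this constant is printed with $2\tau_\epsilon^2$ in place of $\tau_\epsilon$. The two agree within a factor of two for $L\le K/2$. Theorem~\ref{thm:lower} shows that the first power is needed in a bound that is uniform in $K$ and $L$.} and its replacement are
\begin{equation}\label{eq:eps}
\epsilon^2\triangleq\frac{\tau_\epsilon}{L}\zeta^2,\qquad\epsilon_\mu^2\triangleq\frac{\tau_\epsilon}{L}\ob^2 .
\end{equation}
Since $\ob$ is a weighted average of values of $\omega$, we have $\epsilon_\mu^2\le4\epsilon^2$ whenever $\omega\le2\zeta$. Our bounds are stated in terms of
\begin{equation}\label{eq:R}
R(\mu)\triangleq\frac\mu\nu\big(\sigma_s^2+\epsilon_\mu^2\big)+\frac{\sigma_q^2}{\mu\nu}
=\frac{\sigma_s^2+\epsilon_\mu^2}{\nu^2a}+a\sigma_q^2 .
\end{equation}

\subsection{Error Recursion}
\noindent For the analysis, imagine that in every round each agent draws its mini-batches and each level draws its own set $\Li$, whether or not they are used. Introduce
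\begin{align}
\zt_{j,i}&\triangleq\z_{j,i}-\w_i^o,\\
\bm{d}_{j,k,i}&\triangleq\gh_{k,i}(\z_{j,i})-\gh_{k,i}(\w_i^o),\\
\bm{e}_{j,k,i}&\triangleq\g_{j,k,i}-\h_{k,i},\\
\bm{b}_{j,i}&\triangleq\bm{c}_{j,i}-\avg_{k\in\G_j}\h_{k,i},
\end{align}
where both terms of $\bm{d}_{j,k,i}$ use the same mini-batches. Dropping the indices $j$ and $i$, we can rewrite \eqref{eq:dir} as
\begin{equation}\label{eq:decomp}
\bm{v}=\avg_{k\in\Li}\bm{d}_k+\avg_{k\in\Li}\bm{s}_k-\Big[\avg_{k\in\Li}\bm{e}_k-\avg_{k\in\G_j}\bm{e}_k\Big]-\bm{b}.
\end{equation}
We follow the second moments
\begin{align*}
A_{j,i}&\triangleq\E\|\zt_{j,i}\|^2,&D_{j,i}&\triangleq\E\avg_{k\in\G_j}\|\bm{d}_{j,k,i}\|^2,\\
B_{j,i}&\triangleq\E\|\bm{b}_{j,i}\|^2,&U_{j,i}&\triangleq\E\avg_{k\in\G_j}\|\bm{e}_{j,k,i}\|^2,
\end{align*}
which are finite by induction on $i$. We also use the variance formula for sampling without replacement. If $\mathcal S$ is a uniform subset of $\G$ of a given size and the $f_k$ are fixed vectors, then $\avg_{k\in\mathcal S}f_k$ has mean $\avg_{k\in\G}f_k$ and variance at most
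\begin{equation}\label{eq:swr}
\frac{|\G|-|\mathcal S|}{|\G|-1}\cdot\frac1{|\mathcal S|}\avg_{k\in\G}\|f_k\|^2 .
\end{equation}
The first factor is at most $1$. It is at most $\tau_\epsilon$ when $|\mathcal S|=L$ and $|\G|\le K$.

In each round, a given gradient stored at level $j$ is refreshed with probability $\rho_j\triangleq p_jL/K_j$. The first lemma collects the properties of \eqref{eq:design} that we need.

\begin{lemma}\label{lem:design}
Let $a\ge12$. Then $p_J\ge\frac12$, $L\le K_0\le\cdots\le K_J$, $\sum_jK_j\le2K$, and $\rho_j\ge1/(2a_j)$ for all $j\le J$. If $J\ge1$, then also $\rho_j\le12p_j/a$ for all $j\le J$, and
\begin{gather}
\sum_{r<J}\frac1{K_r}\le\frac{20}{La},\qquad\sum_{r<J}\frac1{p_{r+1}K_r}\le\frac{500}{La},\label{eq:sum1}\\
\sum_{r<J}\frac{\omega_{r+1}^2}{K_r}\le\frac{256\,\ob^2}{La}.\label{eq:sum2}
\end{gather}
\end{lemma}
\begin{proof}
Each of the two terms of $p_j$ in \eqref{eq:design} sums to at most $\frac14$, so $p_J\ge\frac12$. For $j<J$, the product $p_ja_j$ increases with $j$ and satisfies
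\[
1\le\tfrac a{12}\big(\tfrac83\big)^j\le p_ja_j\le p_jT .
\]
This orders the pool sizes and gives $K_j\le2Lp_ja_j\le2p_jK$. The bounds on $\sum_jK_j$ and on $\rho_j$ from below follow; for $j=J$, use $\rho_J=p_J/T$ and $a_J=T$.

Let $J\ge1$. Then $K_j\ge K_0\ge La/12$, which gives $\rho_j\le12p_j/a$. Since $p_{r+1}\ge\frac1{18}(\frac23)^r$ for all $r<J$, the sums in \eqref{eq:sum1} are at most $\frac{12}{La}\sum_r(\frac38)^r$ and $\frac{216}{La}\sum_r(\frac9{16})^r$. For \eqref{eq:sum2} we may assume $\omega>0$. Then $\omega_{r+1}\le4\omega_r$ and $K_r\ge La\,2^{r-3}\omega_r/\ob$, so the sum is at most $\frac{128\,\ob}{La}\sum_r2^{-r}\omega_r=\frac{256\,\ob^2}{La}$.
\end{proof}

\noindent Next we bound the errors in the stored gradients and in the correction. Define $Y_{j,0}\triangleq\frac1K\sum_k\E\|\h_{k,0}\|^2$ and
\begin{equation}\label{eq:Y}
Y_{j,i+1}\triangleq(1-\rho_j)Y_{j,i}+\rho_jD_{j,i}.
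\end{equation}

\begin{lemma}\label{lem:memory}
Let $a\ge12$. For all $j\le J$ and $i\ge0$,
\begin{align}
U_{j,i}&\le3Y_{j,i}+3L\sigma_s^2+27\omega_j^2,\label{eq:U}\\
B_{j,i}&\le\sum_{r=j}^{J-1}\frac{U_{r+1,i}}{K_r}.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
For $k\in\G_j$, let $t_k<i$ be the last round in which level $j$ contacted agent $k$. Then
\begin{equation}\label{eq:three}
\bm{e}_{j,k,i}=\bm{d}_{j,k,t_k}+\bm{s}_{k,t_k}+(\h_{k,t_k}-\h_{k,i}).
\end{equation}
If there is no such round, put $t_k=0$ and read the first two terms as $-\h_{k,0}$ and $0$. We bound the mean square of each term, averaged over $\G_j$.

Given the past, the current data and the mini-batches, each entry is refreshed with probability $\rho_j$. The mean square of the first term therefore obeys \eqref{eq:Y} and equals $Y_{j,i}$.

The pools and the times $t_k$ are independent of the data and the mini-batches. Every agent lies in $\G_j$ with probability $K_j/K$, and the law of $t_k$ given $k\in\G_j$ does not depend on $k$. Hence \eqref{eq:noise} bounds the second term by $L\sigma_s^2$. In the same way, \eqref{eq:modulus} bounds the third by $\E\,\omega(i-t_k)^2$, where $\omega(0)\triangleq0$. The age $i-t_k$ is stochastically dominated by a geometric variable whose second moment is at most $2/\rho_j^2\le8a_j^2$. Since $\omega(t)^2\le\omega_j^2(1+t^2/a_j^2)$, the third term contributes at most $9\omega_j^2$. This proves \eqref{eq:U}.

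Subtracting \eqref{eq:tele} from \eqref{eq:corr} gives
\[
\bm{b}_{j,i}=\sum_{r=j}^{J-1}\Big[\avg_{k\in\G_r}\bm{e}_{r+1,k,i}-\avg_{k\in\G_{r+1}}\bm{e}_{r+1,k,i}\Big].
\]
Let $\mathcal H_r$ be the $\sigma$-field generated by all data, mini-batches and choices of level, by the pools $\G_r,\ldots,\G_J$, and by the sets $\Li$ drawn by levels $r,\ldots,J$. The trajectories of these levels are $\mathcal H_r$-measurable, because no level uses the state of a lower one. Given $\mathcal H_{r+1}$, the pool $\G_r$ is a uniform subset of $\G_{r+1}$. Thus the $r$-th summand is $\mathcal H_r$-measurable and has zero mean given $\mathcal H_{r+1}$. The summands are therefore orthogonal, and \eqref{eq:swr} yields \eqref{eq:B}.
\end{proof}

\noindent In \eqref{eq:B}, the older gradients belong to the larger pools, so their larger errors are divided by larger numbers. We now turn to the iterates. Let
\begin{gather}
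\alpha_j\triangleq p_j\mu\nu,\qquad\eta_j\triangleq\frac{p_j\mu}{4\delta},\\
Z_j\triangleq\frac\mu\nu\Big(16\sigma_s^2+\frac{108\,\tau_\epsilon\omega_j^2}{L}\Big)+\frac{a\sigma_q^2}{p_j}.
\end{gather}

\begin{lemma}\label{lem:step}
If $\mu\le1/(96\delta)$, then
\begin{align}
A_{j,i+1}\le{}&(1-\alpha_j)A_{j,i}-\eta_jD_{j,i}+\tfrac12\eta_jY_{j,i}\notag\\
&+\alpha_j\big(3B_{j,i}/\nu^2+Z_j\big).\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Drop the indices $j,i$ and let $\Gamma\triangleq\E\avg_{k\in\G_j}\bm{d}_k\tp\zt$. Averaging over the mini-batches and using strong convexity gives $\Gamma\ge\nu A$. Each $\gh_{k,i}$ is the $\delta$-Lipschitz gradient of a convex function, so $\|\bm{d}_k\|^2\le\delta\,\bm{d}_k\tp\zt$ and $\Gamma\ge D/\delta$. The two middle terms of \eqref{eq:decomp} have zero mean given the pools, the past and the current data. Consequently,
\begin{align*}
2\E\,\bm{v}\tp\zt&=2\Gamma-2\E\,\bm{b}\tp\zt\\
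&\ge\frac{3\nu}2A+\frac D{2\delta}-\frac\nu2A-\frac{2B}\nu .
\end{align*}
Given the data, the $\bm{s}_k$ are independent and centered. Each agent lies in $\Li$ with probability $L/K$, independently of the $\bm{s}_k$. Hence $\E\|\avg_{k\in\Li}\bm{s}_k\|^2\le\sigma_s^2$. With Jensen's inequality and \eqref{eq:swr}, we obtain
\[
\E\|\bm{v}\|^2\le4\big(D+\sigma_s^2+\tau_\epsilon U/L+B\big).
\]
Since $4\mu^2\le\mu/(4\delta)\le\mu/\nu$, it follows that
\begin{align*}
\E\|\zt-\mu\bm{v}\|^2\le{}&(1-\mu\nu)A-\frac\mu{4\delta}D+\frac{3\mu}\nu B\\
&+4\mu^2\big(\sigma_s^2+\tau_\epsilon U/L\big).
\end{align*}
This step is taken with probability $p_j$, independently of $\zt$ and $\bm{v}$. By Assumption~\ref{as:drift}, $\bm{q}_{i+1}$ is orthogonal to $\z_{j,i+1}-\w_i^o$, so the drift adds at most $\sigma_q^2$. Substituting \eqref{eq:U} and using $12p_j\mu^2\le\eta_j/2$ gives \eqref{eq:step}.
\end{proof}

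\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,C>0$ such that, under Assumptions~\ref{as:convex}--\ref{as:var} and for every $0<\mu\le c_0/\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\|\w_i^o-\w_i\|^2\le O(\gamma^i)+C\Big[\frac\mu\nu\big(\sigma_s^2+\epsilon_\mu^2\big)+\frac{\sigma_q^2}{\mu\nu}\Big],
\end{equation}
where $\gamma\triangleq1-\frac1{48}\min\{\mu\nu,L/K\}$. The factor hidden in $O(\gamma^i)$ depends on the parameters and the initial second moments, but not on $i$.
\end{theorem}
\begin{proof}
We take $c_0=1/20000$ and $C=10^6$, with no attempt to optimize them. Write $f_i\preceq f$ if $f_i\le f+O(\gamma^i)$. If $f_{i+1}\le(1-\lambda)f_i+f_i'$ with $f_i'\preceq f'$ and $1-\gamma<\lambda\le1$, then summing a geometric series gives $f_i\preceq f'/\lambda$.

\emph{One level.} Suppose that $B_{j,i}\preceq\bar B$, and put $X_j\triangleq3\bar B/\nu^2+Z_j$. Let $V_i\triangleq A_{j,i}+(\eta_j/\rho_j)Y_{j,i}$. When we combine \eqref{eq:Y} and \eqref{eq:step}, the terms in $D_{j,i}$ cancel, leaving
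\begin{equation}\label{eq:lyap}
V_{i+1}\le(1-\lambda)V_i+\alpha_j\big(3B_{j,i}/\nu^2+Z_j\big)
\end{equation}
with $\lambda=\min\{\alpha_j,\rho_j/2\}$.

If $J=0$, we may take $\bar B=0$. In this case $\rho_0=1/T\ge\mu\nu=\alpha_0$, so $\lambda\ge\mu\nu/2$ and $A_{0,i}\le V_i\preceq2Z_0$. For any $J$, we have $\omega_0\le\ob$ and $p_0\ge\frac1{12}$, and hence
\begin{equation}\label{eq:Z0}
Z_0\le108R(\mu).
\end{equation}
This settles the case $J=0$.

If $J\ge1$, Lemma~\ref{lem:design} gives $\rho_j\le12\alpha_j$, so
\[
\alpha_j\ge\lambda\ge\rho_j/12\ge1/(24T)>1-\gamma .
\]
Then \eqref{eq:lyap} gives $V_i\preceq12\alpha_jX_j/\rho_j$, and therefore
\begin{equation}\label{eq:Ybound}
Y_{j,i}\preceq12\alpha_jX_j/\eta_j=48\delta\nu X_j .
\end{equation}
Inserting this into \eqref{eq:step} and discarding $-\eta_jD_{j,i}$ yields
\begin{equation}\label{eq:Abound}
A_{j,i}\preceq7X_j .
\end{equation}

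\emph{Induction over levels.} Let $J\ge1$ and $\bar B\triangleq30000\,\nu^2R(\mu)$. We show that $B_{j,i}\preceq\bar B$ for $j=J,\ldots,0$. This is clear for $j=J$, since $\bm{b}_{J,i}=0$. Assume it for all levels above $j$. For $j\le r<J$, relations \eqref{eq:U} and \eqref{eq:Ybound} and the bound $\mu\delta\le c_0$ give
\begin{align*}
U_{r+1,i}&\preceq144\delta\nu X_{r+1}+3L\sigma_s^2+27\omega_{r+1}^2\\
&\le432\kappa\bar B+4L\sigma_s^2+28\omega_{r+1}^2+\frac{144\delta\nu a\sigma_q^2}{p_{r+1}} .
\end{align*}
By \eqref{eq:B}, \eqref{eq:sum1} and \eqref{eq:sum2},
\[
B_{j,i}\preceq\frac{8640\kappa}{La}\bar B+\frac{80\sigma_s^2}a+\frac{7168\,\ob^2}{La}+\frac{72000\,\delta\nu\sigma_q^2}L .
\]
We have $\kappa/a=\mu\delta\le c_0$ and $\delta\nu\le c_0\nu^2a$. Also $\tau_\epsilon\ge\frac12$, because $T>a\ge2$. The right side is thus at most $\bar B/2+15000\,\nu^2R(\mu)=\bar B$, which completes the induction. Finally, \eqref{eq:Z0} and \eqref{eq:Abound} give $A_{0,i}\preceq7(90000+108)R(\mu)\le CR(\mu)$.
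\end{proof}

\noindent The steady-state constant in \eqref{eq:main} does not depend on the dimension, the condition number, or the number of agents. The admissible step-size does not shrink with $K/L$. Compared with \cite{rizk}, there are three costs: the server must be able to choose its agents, it stores up to $2K$ gradients, and the time constant of our transient bound is at least of order $K/L$.

The design \eqref{eq:design} uses the shape of $\omega$, but not its scale. If the shape is unknown, the first term of $p_j$ can be replaced by $1/(4J)$. Only \eqref{eq:sum2} changes, with right side
\[
\frac{64J}{La}\sum_{r<J}4^{-r}\omega_r^2\le\frac{256J\,\ob^2}{La}.
\]
Theorem~\ref{thm:upper} then holds with $\epsilon_\mu^2$ multiplied by $\max\{1,J\}$, which is logarithmic in $K/L$.

\subsection{Lower Bound}
\noindent A \emph{strategy} selects at most $L$ agents in each round, based on all earlier observations and on an independent random seed. Each selected agent discloses every data point in its mini-batches. The estimate $\w_{i+1}$ is an arbitrary function of the seed and of the observations up to round $i$. This covers any local updates on these mini-batches and any amount of server memory. Define
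\begin{equation}
R^\star\triangleq\inf_{0<\mu\le1/\nu}R(\mu).
\end{equation}
Below, $c$ denotes a positive absolute constant that may change from line to line.

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $1\le L\le K$, $M\ge1$, $0<\nu\le\delta$, $\sigma_q>0$, $\sigma_s\ge0$ and every modulus $\omega$, there is a problem satisfying Assumptions~\ref{as:convex}--\ref{as:var}, with $\zeta\le\omega(T)$, on which every strategy has
\begin{equation}
\limsup_{i\to\infty}\E\|\w_i^o-\w_i\|^2\ge cR^\star .
\end{equation}
\end{theorem}
\begin{proof}
For each $a=1/(\mu\nu)\ge1$, we construct problems on which the limit superior is at least
\begin{equation}\label{eq:goal}
c\min\Big\{a\sigma_q^2,\frac{\sigma_s^2}{\nu^2a}\Big\}\quad\text{and}\quad c\min\Big\{a\sigma_q^2,\frac{\epsilon_\mu^2}{\nu^2a}\Big\},
\end{equation}
respectively. To see that this suffices, let $\Psi(a)\triangleq(\sigma_s^2+\epsilon_\mu^2)/(\nu^2a)$, which is continuous and tends to zero as $a\to\infty$. If $\Psi(1)\le\sigma_q^2$, then $R^\star\le2\sigma_q^2$, and the unobserved increment $\bm{q}_i$ alone causes an error of $\sigma_q^2$. Otherwise, $\Psi(a)=a\sigma_q^2$ for some $a>1$. Then $R^\star\le2a\sigma_q^2$, and one of the two minima in \eqref{eq:goal} is at least $a\sigma_q^2/2$.

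\emph{Step 1: Gaussian problems.} We place all data on one coordinate axis, so we may take $M=1$. Let $Q_k(w;x)=\frac\nu2w^2-xw$. Let $\w_i^o$ be a Gaussian random walk from $0$ with step variance $\sigma_q^2$. Agent $k$ holds the two points $\nu\w_i^o-\h_{k,i}\pm\bm{n}_{k,i}$ and samples one of them. The processes $\w^o$, $\h$ and $\bm{n}$ are independent and centered Gaussian, the $\bm{n}_{k,i}$ are i.i.d., and $\sum_k\h_{k,i}=0$. Then
\[
\nabla P_{k,i}(w)=\nu(w-\w_i^o)+\h_{k,i},
\]
and Assumptions~\ref{as:convex} and \ref{as:drift} hold. The random sign can be absorbed into $\bm{n}_{k,i}$.

Every observation is thus a linear functional of a Gaussian vector. The selection of agents depends only on earlier observations and the seed, so it carries no further information. By induction over rounds, the posterior after any finite horizon is Gaussian, with the covariance it would have if the realized schedule had been fixed in advance. The mean-square error is at least the expected posterior variance. We may therefore bound this variance for fixed schedules, and we may reveal extra variables when doing so.

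Cut time into periods of $N\ge2$ steps and reveal $\w^o$ at their endpoints. In one period, with local time $t=0,\ldots,N$, the deviation of $\w^o$ from its chord is $\sum_{r=1}^{N-1}\bm{\theta}_r\phi_r(t)$, where
\[
\phi_r(t)\triangleq\sqrt{\tfrac2N}\sin\tfrac{\pi rt}N,\qquad\lambda_r\triangleq4\sin^2\tfrac{\pi r}{2N}\le\big(\tfrac{\pi r}N\big)^2 .
\]
These are the orthonormal eigenvectors and the eigenvalues of the tridiagonal matrix with entries $(-1,2,-1)$. Hence the $\bm{\theta}_r\sim\mathcal N(0,\sigma_q^2/\lambda_r)$ are independent of each other and of the walk outside the period. Reveal also the $\bm{\theta}_r$ with $r$ outside a chosen set $\mathcal R$.

Suppose that the observation errors inside the period are independent of those outside. Let $F$ be the Fisher information matrix of the observations inside for $\bm{\theta}=(\bm{\theta}_r)_{r\in\mathcal R}$. The posterior precision of $\bm{\theta}$ is $W=\operatorname{diag}(\lambda_r/\sigma_q^2)+F$, and $(W^{-1})_{rr}\ge1/W_{rr}$. Summing the posterior variances over $t$, we conclude that every period contains a time at which the mean-square error is at least
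\begin{equation}\label{eq:bridge}
\E\,\frac1N\sum_{r\in\mathcal R}\frac1{\lambda_r/\sigma_q^2+F_{rr}},
\end{equation}
where the expectation is over the schedule.

We build $\h$ from independent vectors in $\mathbb{R}^K$ with law $\mathcal N(0,\Sigma)$, where $\Sigma\triangleq I-\frac1K\mathbf 1\mathbf 1\tp$. Their coordinates sum to zero. A principal submatrix of $\Sigma$ of size $n$ has least eigenvalue $1-n/K$.

\emph{Step 2: Data variability.} Assume $\sigma_s>0$. Take $\h=0$ and $\bm{n}_{k,i}\sim\mathcal N(0,L\sigma_s^2)$. Each round provides information at most $\nu^2/\sigma_s^2$ about $\w_i^o$, so $F_{11}\le\nu^2/\sigma_s^2$. With $\mathcal R=\{1\}$ and $N=\lceil a\rceil+1\in[a,3a]$, expression \eqref{eq:bridge} is at least
\begin{equation}\label{eq:onemode}
\Big(\frac{\pi^2}{N\sigma_q^2}+\frac{N\nu^2}{\sigma_s^2}\Big)^{-1}.
\end{equation}
This gives the first bound in \eqref{eq:goal}. For the second, we take $\bm{n}=0$ and may assume $\epsilon_\mu>0$.

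\emph{Step 3: Model variability, $a\ge\lfloor T/2\rfloor$.} Let $m\triangleq\max\{1,\lfloor T/4\rfloor\}$, so that $T/8\le m\le\min\{a,T\}$. Call the multiples of $m$ knots. At the knots, let the vectors $(\h_{k,i})_k$ be independent with law $\mathcal N(0,\frac14\omega(m)^2\Sigma)$, and interpolate linearly in between. The root-mean-square change of $\h_{k,i}$ over $d$ rounds is at most $\omega(m)\min\{1,d/m\}\le\omega(d)$. Thus \eqref{eq:modulus} holds, and $\zeta\le\omega(T)$.

Reveal the deviation of $\w^o$ from its linear interpolation between knots, which is independent of its values at the knots. At each knot $i$, reveal $\nu\w_i^o-\h_{k,i}$ for all agents contacted less than $m$ rounds away from $i$. These variables determine every actual observation.

At most $(2m-1)L$ agents are involved at each knot. This number equals $L$ if $m=1$, and is at most $K/2$ otherwise. In both cases the corresponding submatrix of $\Sigma$ has least eigenvalue at least $\tau_\epsilon/2$. The information about $\w^o$ at each knot is therefore at most
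\[
\frac{16\nu^2mL}{\tau_\epsilon\,\omega(m)^2}\le\frac{1024\,\nu^2m}{\epsilon_\mu^2},
\]
where we used $\omega(m)\ge\omega(T)/8\ge\ob/8$. The errors at different knots are independent. We repeat Step~2 for the walk sampled at the knots, whose step variance is $m\sigma_q^2$, with $N=\lceil a/m\rceil+1$. In place of \eqref{eq:onemode} we get
\[
\Big(\frac{\pi^2}{Nm\sigma_q^2}+\frac{1024\,\nu^2Nm}{\epsilon_\mu^2}\Big)^{-1}.
\]
Since $Nm\in[a,3a]$, this gives the second bound in \eqref{eq:goal}.

\emph{Step 4: Model variability, $a<\lfloor T/2\rfloor$.} Now several time scales contribute at once. Let $N\triangleq\lfloor T/2\rfloor\ge2$, $\mathcal J\triangleq\{j\ge0:4^ja<N\}$ and $\beta_j\triangleq\omega_j/\sqrt{a_j}$. We first thin out the scales by the envelope argument that is standard in harmonic analysis. Call $j\in\mathcal J$ \emph{dominant} if
\[
\beta_l\le2^{|l-j|/2}\beta_j\quad\text{for all }l\in\mathcal J .
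\]
Let $\mathcal D$ be the set of dominant indices and $\beta\triangleq\sum_{j\in\mathcal D}\beta_j$.

For $l\in\mathcal J$, any $j\in\mathcal J$ that maximizes $2^{-|l-j|/2}\beta_j$ is dominant, by the triangle inequality, and satisfies $\beta_l\le2^{-|l-j|/2}\beta_j$. Summing over $l$ gives $\sum_{l\in\mathcal J}\beta_l\le6\beta$. With $j^*\triangleq\max\mathcal J$ we have $T\le3N\le12a_{j^*}$, and so $\omega(T)\le12\omega_{j^*}$. Splitting \eqref{eq:obar} at $j^*$ yields
\begin{equation}\label{eq:beta}
\frac{\ob}{\sqrt a}\le\frac12\sum_{l\in\mathcal J}\beta_l+6\beta_{j^*}\le39\beta .
\end{equation}
For dominant $j<l$, we have $2^{l-j}\le\omega_l^2/\omega_j^2\le8^{l-j}$. Along $\mathcal D$, therefore, $\omega_j^2$ at least doubles and $\omega_j^2/a_j^2$ at least halves. Treating $a_j\le d$ and $a_j>d$ separately, we obtain for all $d\ge1$
\begin{equation}\label{eq:geom}
\sum_{j\in\mathcal D}\omega_j^2\min\{1,d^2/a_j^2\}\le4\,\omega(d)^2 .
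\end{equation}

For $j\in\mathcal D$, let $\mathcal R_j$ be the set of integers in $[N/(2a_j),N/a_j)$. These sets are disjoint, and $N/a_j>1$ implies
\begin{equation}\label{eq:count}
N/(4a_j)\le|\mathcal R_j|\le N/a_j .
\end{equation}
Let $\mathcal R$ be their union, and put $u_r\triangleq a_j\beta_j/(4\pi)$ for $r\in\mathcal R_j$. Independently in each period, set
\begin{equation}\label{eq:hard}
\h_{k,t}=\sum_{r\in\mathcal R}u_r\bm{\xi}_{k,r}\phi_r(t),
\end{equation}
where the vectors $(\bm{\xi}_{k,r})_k\sim\mathcal N(0,\Sigma)$ are independent. For two times at distance $d$ in the same period, \eqref{eq:count} and \eqref{eq:geom} bound the mean-square change of $\h_{k,t}$ by
\begin{align*}
\frac{2\pi^2}N\sum_{r\in\mathcal R}u_r^2\min\Big\{1,\frac{r^2d^2}{N^2}\Big\}
&\le\frac18\sum_{j\in\mathcal D}\omega_j^2\min\Big\{1,\frac{d^2}{a_j^2}\Big\}\\
&\le\tfrac12\omega(d)^2 .
\end{align*}
For times in different periods, the two values are independent, and each time lies within $d$ of an endpoint, where $\h$ vanishes. Hence \eqref{eq:modulus} holds, and $\zeta\le\omega(T)$.

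We now bound $F$ for an arbitrary schedule. Let $S\triangleq\operatorname{diag}(u_r)$ and $\bm{\xi}_k\triangleq(\bm{\xi}_{k,r})_r$. After the revealed terms are subtracted, contacting agent $k$ at time $t$ discloses the inner product of $(u_r\phi_r(t))_r$ with $\nu S^{-1}\bm{\theta}-\bm{\xi}_k$. Over the interior of the period, agent $k$ thus discloses
\[
\Pi_k(\nu S^{-1}\bm{\theta}-\bm{\xi}_k),
\]
where $\Pi_k$ is an orthogonal projection whose rank is at most the number of contacts with that agent. There are at most $LN\le K/2$ contacts in total. The $\bm{\xi}_k$ of the contacted agents therefore have joint covariance at least $\frac12I$. In the positive semidefinite order, it follows that
\begin{equation}\label{eq:fisher}
F\le2\nu^2\sum_{k}S^{-1}\Pi_kS^{-1},
\end{equation}
and so $\sum_ru_r^2F_{rr}=\operatorname{tr}(SFS)\le2\nu^2LN$. By \eqref{eq:count}, we also have
\[
\frac1N\sum_{r\in\mathcal R}u_r\ge\frac\beta{16\pi},\qquad
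\frac1N\sum_{r\in\mathcal R}u_r^2\lambda_r\le\sum_{j\in\mathcal D}\frac{\beta_j^2}{16a_j}\le\frac{\beta^2}{16a}.
\]
The Cauchy--Schwarz inequality now shows that the quantity averaged in \eqref{eq:bridge} is at least
\[
\frac{\big(\frac1N\sum_ru_r\big)^2}{\frac1N\sum_ru_r^2(\lambda_r/\sigma_q^2+F_{rr})}
\ge\frac{\beta^2/(16\pi)^2}{\beta^2/(16a\sigma_q^2)+2\nu^2L}.
\]
This is at least $c\min\{a\sigma_q^2,\beta^2/(\nu^2L)\}$. Together with \eqref{eq:beta} and $\tau_\epsilon\le1$, it gives the second bound in \eqref{eq:goal}.
\end{proof}

\noindent The two theorems differ only in the range of step-sizes. This difference costs at most an additive term.

\begin{corollary}\label{cor:minimax}
Let $\sigma_q>0$. Let $\mathrm{MSD}^\star$ be the infimum over strategies of the worst case of $\limsup_i\E\|\w_i^o-\w_i\|^2$ under Assumptions~\ref{as:convex}--\ref{as:var}. For absolute constants $c,C'>0$,
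\begin{equation}
cR^\star\le\mathrm{MSD}^\star\le C'\big(R^\star+\kappa\sigma_q^2\big),
\end{equation}
and Algorithm~\ref{alg:main} with a suitable $\mu$ attains the upper bound.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, pick $\mu\le1/\nu$ with $R(\mu)\le2R^\star$. Replacing $\mu$ by $\mu/4$ shifts the index in \eqref{eq:obar}, and so at most doubles $\ob$. Hence it does not increase $\mu(\sigma_s^2+\epsilon_\mu^2)$. If $\mu>c_0/\delta$, repeat this until $\mu\in(c_0/(4\delta),c_0/\delta]$. The drift term is then at most $4\kappa\sigma_q^2/c_0$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\noindent Thus $R^\star$ is the minimax error, up to absolute constants, whenever $R^\star\ge\kappa\sigma_q^2$. Since $R^\star\ge2\sigma_q(\sigma_s^2+\tau_\epsilon\omega(1)^2/L)^{1/2}/\nu$, this holds for all sufficiently slow drifts, unless both terms under the root vanish. Since $R^\star\ge\sigma_q^2$, the two bounds never differ by more than a factor of order $\kappa$.

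\section{Analysis of Examples}
\noindent We evaluate $R^\star$ in closed form for several moduli, and then compare it with what uniform participation allows. The symbol $\asymp$ denotes equality up to constant factors.

\subsection{Fixed and Arbitrary Disagreement}
Suppose that the agents have different risks but move together, so that $P_{k,i}(w)=f_k(w-\w_i^o)$ with $\sum_k\nabla f_k(0)=0$. Then $\omega\equiv0$ and
\[
R^\star\asymp\sigma_q^2+\sigma_q\sigma_s/\nu,
\]
however large $\epsilon$ is. With exact local gradients, the error of Algorithm~\ref{alg:main} is $O(\kappa\sigma_q^2)$. This is quadratic in $\sigma_q$, while the optimized bound \eqref{eq:old} is linear in $\sigma_q$.

At the other extreme, suppose that only the bound $\zeta$ is known. Applying Corollary~\ref{cor:minimax} with $\omega\equiv2\zeta$ and Theorem~\ref{thm:lower} with $\omega\equiv\zeta$, we find in both cases
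\[
R^\star\asymp\sigma_q^2+\sigma_q(\sigma_s^2+\epsilon^2)^{1/2}/\nu .
\]
This is the optimized form of \eqref{eq:old}. Some temporal regularity is therefore necessary for any improvement in the order of its model variability term.

\subsection{Power-Law Variation}
Let $\sigma_s=0$, $T\ge4$ and $\omega(t)=\Delta t^H$ with $0\le H<1$. Put $\chi\triangleq\Delta^2/(\nu^2L\sigma_q^2)$, so that
\[
R(\mu)/\sigma_q^2\asymp a+\chi\,\ob^2/(\Delta^2a).
\]
For $a\le T$ we have $\sqrt T\le2^J\sqrt a<2\sqrt T$, and therefore
\[
\frac{\ob}{\Delta\sqrt a}\asymp\sum_{j<J}(4^ja)^{H-1/2}+T^{H-1/2}.
\]
The square of this expression has order $a^{2H-1}$, $\log^2(eT/a)$ or $T^{2H-1}$, according to whether $H$ is below, equal to, or above $\frac12$. For $1\le\chi\le T^{2-2H}$, we obtain, with constants that depend only on $H$,
\begin{equation}\label{eq:phases}
\frac{R^\star}{\sigma_q^2}\asymp
\begin{cases}
\chi^{1/(2-2H)},&H<\frac12,\\
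\chi\log^2(eT/\chi),&H=\frac12,\\
\chi\,T^{2H-1},&H>\frac12.
\end{cases}
\end{equation}
Indeed, the choice $a=\chi^{1/(2-2H)}$ attains these values. They are all $O(T)$, so no $a>T$ improves their order. For $a\le T$ and $H\ne\frac12$, the minimization is immediate. For $H=\frac12$, either $a\ge\sqrt{\chi T}\ge c\chi\log^2(eT/\chi)$, or else $\log(eT/a)\ge\frac12\log(eT/\chi)$.

The dependence on the number of agents thus changes at $H=\frac12$, where the disagreement varies like a random walk. It is absent below this value, polylogarithmic at it, and polynomial above it.

\subsection{Comparison with Uniform Participation}
A strategy has \emph{uniform participation} if its sets $\Li$ are uniform subsets of size $L$ of all $K$ agents, independent across rounds and of the observations. This is the rule used in \cite{rizk,scaffold,fedvarp}.

\begin{theorem}\label{thm:uniform}
Let $\sigma_s=0$, $T\ge4$, $\omega(t)=\Delta\sqrt t$ and $1\le\chi\le T$. There is a problem satisfying Assumptions~\ref{as:convex}--\ref{as:var}, with $\zeta\le\omega(T)$, on which every strategy with uniform participation has
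\begin{equation}
\limsup_{i\to\infty}\E\|\w_i^o-\w_i\|^2\ge c\,\sigma_q^2\sqrt{\frac{\chi T}{\log T}} .
\end{equation}
\end{theorem}
\begin{proof}
Use \eqref{eq:hard} with $N=\lfloor T/2\rfloor$, $\mathcal R=\{1,\ldots,N-1\}$ and $u_r=\Delta/\sqrt{\lambda_r}$. In each period, $\h_{k,t}$ is then a random-walk bridge with step variance at most $\Delta^2$. Its mean-square change over $d$ rounds is at most $\Delta^2d$. The same holds across periods, because the bridges are independent and vanish at the endpoints. Thus \eqref{eq:modulus} holds, and $\zeta\le\omega(T)$.

Inequality \eqref{eq:fisher} still applies. Here $S^{-1}\Pi_kS^{-1}$ is the information matrix for the signal $\sum_r\bm{\theta}_r\phi_r$, observed at the contact times of agent $k$ with a bridge of step variance $\Delta^2$ as noise. By the form of the bridge density, its $r$-th diagonal entry is
\[
\frac1{\Delta^2}\sum_{(t,t')}\frac{(\phi_r(t')-\phi_r(t))^2}{t'-t},
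\]
where $t<t'$ run over consecutive points among $0$, $N$ and the interior contact times. Each numerator is at most $8/N$, and the pair $(0,N)$ contributes nothing.

Each interior time is a contact time with probability $1/T$, independently of the others. The expected sum of $1/(t'-t)$ over the remaining pairs is therefore at most
\[
\Big(\frac N{T^2}+\frac2T\Big)\sum_{d=1}^N\frac1d\le\frac5{2T}\cdot\frac54\log T .
\]
Let $a_*\triangleq\sqrt{\chi T/\log T}\ge1$. Summing over the $K$ agents and using $N\ge T/3$, we obtain
\[
\E F_{rr}\le\frac{150\,\nu^2L\log T}{\Delta^2T}=\frac{150}{a_*^2\sigma_q^2}.
\]
Take $a=\max\{1,a_*/4\}$, which satisfies $a\le a_*$ and $a<N$. As in \eqref{eq:count}, at least $N/(4a)$ indices satisfy $1\le r<N/a$, and each has $\lambda_r\le\pi^2/a^2$. By Jensen's inequality, \eqref{eq:bridge} is at least
\[
\frac1{4a}\cdot\frac{a^2\sigma_q^2}{\pi^2+150}\ge c\,a_*\sigma_q^2 .\qedhere
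\]
\end{proof}

\noindent Fix $\chi$ and $\kappa$, and let $T=K/L$ grow. By Corollary~\ref{cor:minimax} and \eqref{eq:phases}, Algorithm~\ref{alg:main} has steady-state error $O(\sigma_q^2\log^2T)$. Under uniform participation the error is at least of order $\sigma_q^2\sqrt{T/\log T}$, whatever local steps, momentum or control variates are used.

\section{Conclusion}
The steady-state cost of partial participation under drift is set by the temporal variation of the disagreement among agents. Nested pools replace the model variability $\epsilon^2$ in the bound of \cite{rizk} by the multiscale quantity $\epsilon_\mu^2$. For every modulus, the resulting trade-off is minimax optimal up to absolute constants and an additive term $\kappa\sigma_q^2$, and uniform participation cannot attain it in general. We have not determined whether this additive term is necessary. Our constants are large, and we have not assessed the algorithm numerically.

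\begin{thebibliography}{99}
\bibitem{rizk} E. Rizk, S. Vlaski, and A. H. Sayed, ``Dynamic federated learning,'' arXiv:2002.08782, 2020.
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{cutler} J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{J. Mach. Learn. Res.}, vol. 24, no. 147, pp. 1--56, 2023.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' in \emph{Proc. UAI}, 2022.
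\bibitem{dorn} Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, ``Beyond aggregate drift: Optimal client-specific windows in federated learning,'' arXiv:2610.15543, 2026.
\bibitem{vlaski} S. Vlaski, E. Rizk, and A. H. Sayed, ``Tracking performance of online stochastic learners,'' arXiv:2004.01942, 2020.
\bibitem{ganguly} B. Ganguly and V. Aggarwal, ``Online federated learning via non-stationary detection and adaptation amidst concept drift,'' \emph{IEEE/ACM Trans. Netw.}, 2024.
\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{Proc. NIPS}, 2014.
\bibitem{zheng} S. Zheng and J. T. Kwok, ``Lightweight stochastic optimization for minimizing finite sums with infinite data,'' arXiv:1806.02927, 2018.
\bibitem{nash} S. G. Nash, ``A multigrid approach to discretized optimization problems,'' \emph{Optim. Methods Softw.}, vol. 14, pp. 99--116, 2000.
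\bibitem{braglia} V. Braglia, A. Kopani\v{c}\'akov\'a, and R. Krause, ``A multilevel approach to training,'' arXiv:2006.15602, 2020.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, no. 3, pp. 607--617, 2008.
\bibitem{patterson} H. D. Patterson, ``Sampling on successive occasions with partial replacement of units,'' \emph{J. Roy. Statist. Soc. B}, vol. 12, pp. 241--255, 1950.
\bibitem{nijman} T. Nijman, M. Verbeek, and A. van Soest, ``The efficiency of rotating-panel designs in an analysis-of-variance model,'' \emph{J. Econometrics}, vol. 49, pp. 373--399, 1991.
\bibitem{tww} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{limiklau} C. Li and G. Miklau, ``Optimal error of query sets under the differentially-private matrix mechanism,'' in \emph{Proc. ICDT}, 2013.
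\end{thebibliography}

\end{document}
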